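# The Price of Polynomial Time for Estimating Several Best Means in Gaussian Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

Osogami, Honda and Komiyama determined the asymptotically optimal sample complexity of estimating the best mean in a Gaussian bandit. Their characterizing optimization is non-convex, but a one-dimensional search solves it. We ask how much of this optimality survives when many such quantities must be estimated to precision $\varepsilon$ from shared Gaussian arms. We consider polynomial-time algorithms whose lower-order sample terms are polynomial in the instance size, and our hardness results assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

For maximin means, that is, worst-case means of the best agent, the worst-case price of polynomial time is exactly a factor of two in the coefficient of $\log(1/\delta)$. Every factor above two is attainable, even for arbitrary min–max trees. No factor below two is attainable, even if the error may be $a\varepsilon$ for a fixed $a<2$. At error $2\varepsilon$ the price drops to one. For ordinary best means over overlapping groups, the price is strictly greater than one and at most $1+(4^{1/3}-1)^3<1.203$. In all these problems, optimally certifying a given answer is a linear program, so the hardness lies entirely in choosing the answer.

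## 1 Introduction

An evaluation of AI agents rarely ends with one number. Suppose that each agent can be run on each task at the cost of one noisy sample. A deployment specifies which agents are admissible and which tasks matter, and we want the worst-case performance of its best admissible agent. Deployments overlap, so they should share samples.

For a single best mean, Osogami, Honda and Komiyama [15] showed that $(1+o(1))\,2R^2f(\boldsymbol\mu)\log(1/\delta)$ samples are necessary and sufficient. The constant $f(\boldsymbol\mu)$ involves a decision about where to place an interval of length $2\varepsilon$ around the best mean. The cheapest placement is usually off-centre, and their Figure 1 shows that two different placements can be locally optimal. A grid search settles the matter for one interval. With $m$ intervals, the grid has exponentially many points.

We show that this difficulty cannot be avoided, and we quantify it. The table gives the infimum of the ratios to the optimal sample complexity at precision $\varepsilon$ that a polynomial-time algorithm can guarantee on all instances. Rewards are Gaussian, lower-order terms must be polynomial in the instance size, and lower bounds above one assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

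| Quantities estimated | Permitted error | Optimal ratio |
|---|---|---|
| A fixed number of min–max trees | $\varepsilon$ | $1$ |
| Many best means | $\varepsilon$ | in $(1,\,1.203)$ |
| Many maximin means or min–max trees | $a\varepsilon$ with $1\le a<2$ | exactly $2$ |
| Many maximin means or min–max trees | $a\varepsilon$ with $a\ge2$ | exactly $1$ |

Our algorithm lets each interval have a distribution over placements, which turns the problem into a linear program. Placing the interval at the median of this distribution preserves half of the evidence on each side. The natural alternative, centring each interval on a point estimate, can lose a factor approaching four for best means and an unbounded factor for trees.

The matching lower bound uses the pooling of evidence across arms, which also underlies the confidence ellipsoid of [15]. We construct maximin means that can be estimated only if one of two pools of arms is sampled sufficiently. These either-or constraints encode Label Cover with a gap approaching two.

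## 2 Related work

Degenne and Koolen [4] extended the asymptotic theory of Track-and-Stop [7] to finitely many correct answers; see also [21]. Best-mean estimation [15] has a continuum of correct answers. Poiani, Bernasconi and Celli [16] give lower bounds and asymptotically optimal algorithms for a general class of such problems, including vector-valued estimation on compact models. Degenne and Serré [5] treat general distributional models with a unique answer. These works characterize statistical optimality, and our Lemma 1 is a quantitative version of their change-of-measure argument. Our contribution is the ratio that remains attainable in polynomial time.

Russo and Pacchiano [18] evaluate several policies and rewards simultaneously in a Markov decision process. They handle non-convexity through a convex relaxation with a constant-factor guarantee. Their model differs from ours, so the constants are not directly comparable. Maximin bandits and min–max trees were studied for action identification in [8, 10], and pooled evidence about an extreme mean appears in [11].

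Computational questions arise elsewhere in bandit theory. Tzeng et al. [20] attain statistical optimality efficiently in combinatorial semi-bandits. Boone and Maillard [3] prove that the regret lower bound for Markov decision processes is hard to compute. Kosoy and Pathak [13] transfer hardness of planning to hardness of learning in robust bandits, and our simulation lemma is in the same spirit. We know of no earlier approximation threshold caused by the choice among correct answers.

Our relaxation is Balas's convex hull of a disjunction [2], and median rounding generalizes the classical rounding for Vertex Cover [9]. Factor-two hardness for Vertex Cover was proved under the Unique Games Conjecture in [12], and a recent preprint removes that assumption [14]. We use neither result. Our reductions need only the PCP theorem and parallel repetition [1, 6, 17].

## 3 Settings

There are $K$ arms. Arm $i$ yields independent $N(\mu_i,R^2)$ rewards, where $R$ is known and $\boldsymbol\mu\in\mathbb R^K$ is unknown.

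We are given $m$ *targets*. Each is a rooted tree whose internal nodes are labelled max or min and whose leaves are distinct arms. Different targets may share arms. We write $F_g(\boldsymbol\mu)$ for the value at the root of target $g$. Two classes are of particular interest:

- **Best means:** $F_g(\boldsymbol\mu)=\max_{i\in G_g}\mu_i$ for a group $G_g\subseteq[K]$.
- **Maximin means:** the arms are the cells of a table of agents and tasks, and $F_g(\boldsymbol\mu)=\max_{i\in I_g}\min_{j\in J_g}\mu_{ij}$.

Every target is 1-Lipschitz in the maximum norm and satisfies $F_g(\boldsymbol\mu+t\mathbf 1)=F_g(\boldsymbol\mu)+t$.

We rescale rewards so that $2\varepsilon=1$, and we take $L:=\log(1/\delta)$ to be a positive integer. For a tolerance $a\ge1$, an algorithm is *$(a,\delta)$-correct* if, for every $\boldsymbol\mu$, it stops at an almost surely finite time $\tau$ and its output $x\in\mathbb R^m$ satisfies
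$$\Pr\big(|x_g-F_g(\boldsymbol\mu)|\le a/2\ \text{ for all } g\big)\ge1-\delta .$$
Thus $a=1$ is the original problem.

Algorithms are randomized Turing machines that receive the targets, a rational $R$, and $L$. Pulling an arm or reading a binary digit of a reward takes one step. The *size* $s$ of an instance is the encoding length of the targets and $R$, plus $K+R+\|\boldsymbol\mu\|_\infty$.

For $r\in[0,\infty)^K$, we write $|r|=\sum_i r_i$ and $\|d\|_r^2=\sum_i r_id_i^2$.

## 4 Sample Complexity Lower Bound

We first identify the statistical benchmark. For $u\ge0$, define the evidence against an upward or downward deviation of target $g$ by
$$A_g(r,u)=\inf\{\|\boldsymbol\lambda-\boldsymbol\mu\|_r^2: F_g(\boldsymbol\lambda)\ge F_g(\boldsymbol\mu)+u\},$$
$$B_g(r,u)=\inf\{\|\boldsymbol\lambda-\boldsymbol\mu\|_r^2: F_g(\boldsymbol\lambda)\le F_g(\boldsymbol\mu)-u\}.$$
Let $f_a(\boldsymbol\mu)$ be the optimal value of
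$$\text{(P1)}\qquad \min_{r\ge0,\ u\in[0,a]^m}|r|\quad\text{s.t.}\quad A_g(r,u_g)\ge1,\quad B_g(r,a-u_g)\ge1\quad\forall g,$$
and put $f=f_1$. Equivalently, $r$ is feasible if each $F_g$ maps the ellipsoid $\{\boldsymbol\lambda:\|\boldsymbol\lambda-\boldsymbol\mu\|_r<1\}$ into an open interval of length $a$. For one best mean and $a=1$, this is problem (P1) of [15].

**Lemma 1.** *Let $a\ge1$ and $\eta\in(0,1)$. Every $(a,\delta)$-correct algorithm satisfies*
$$\Pr_{\boldsymbol\mu}\big(\tau\le(1-\eta)^3\,2R^2f_a(\boldsymbol\mu)L\big)\le\Big(1+4m\,2^K\big(2a\sqrt K/\eta+1\big)\Big)e^{-\eta^2L/16}.\tag{1}$$

In particular, $\liminf_{L\to\infty}\mathbb E[\tau]/L\ge2R^2f(\boldsymbol\mu)$ when $a=1$. Section 6 confirms that this constant is attained when computation is unrestricted.

We say that an algorithm *efficiently attains ratio $c$ at tolerance $a$* on a class of targets if it is $(a,\delta)$-correct and the following holds for some polynomial $p$ and constant $\alpha<1$. On every instance and for every $L$, its expected running time is at most $p(s+L)$, and
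$$\mathbb E[\tau]\le c\cdot2R^2f(\boldsymbol\mu)L+p(s)L^\alpha.\tag{2}$$
The benchmark in (2) is $f=f_1$ even when $a>1$, so a larger tolerance only helps the algorithm.

**Theorem 2.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.*

*(i) For any $a\in[1,2)$ and $c<2$, no algorithm efficiently attains ratio $c$ at tolerance $a$ for maximin means. In the hard instances, the number of agents, the size of each target and $\|\boldsymbol\mu\|_\infty$ are bounded in terms of $a$ and $c$.*

*(ii) There is an absolute constant $c_0>1$ such that no algorithm efficiently attains ratio $c_0$ at tolerance $1$ for best means. The hard instances have groups of bounded size and three distinct means.*

We outline the proof, which is given in Appendices A.2–A.4. The right-hand side of (1) is already small for polynomially large $L$. We can therefore simulate an efficient algorithm on a known instance and read an approximation of (P1) from its stopping time. It remains to show that this approximation problem is NP-hard.

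For (i), we build targets of value zero that two inexpensive constraints confine to roughly $[-\kappa,\kappa]$, with $\kappa$ just below one. Sampling one pool of arms excludes the upper half of this range, and sampling another excludes the lower half. One of the two must be done. A satisfiable Label Cover instance meets all these requirements with one unit of sampling per vertex. An instance of small value needs almost two units per vertex.

For (ii), we tune a group to have two equally good interval placements, as in Figure 1 of [15]. The choice between them encodes a Boolean variable.

Both the lower and upper bounds use the *margin* of an answer $x$ under sampling proportions $w$, where $w\ge0$ and $|w|=1$:
$$D_a(w,x;\boldsymbol\mu)=\inf\{\|\boldsymbol\lambda-\boldsymbol\mu\|_w:\ |F_g(\boldsymbol\lambda)-x_g|\ge a/2\text{ for some }g\}.$$

**Lemma 3.** *The following properties hold.*

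*(i) Let $y=F_g(\boldsymbol\mu)+u$. Then $A_g(r,u)$ is obtained by assigning $r_i(y-\mu_i)_+^2$ to leaf $i$, taking minima at max nodes, and taking sums at min nodes. For $B_g(r,u)$, use $y=F_g(\boldsymbol\mu)-u$ and leaf values $r_i(\mu_i-y)_+^2$, and exchange minima and sums. Each infimum is attained by moving a subset of the means to $y$.*

*(ii) $f_a(\boldsymbol\mu)^{-1/2}=\max_{w,x}D_a(w,x;\boldsymbol\mu)$, and $4/a^2\le f_a(\boldsymbol\mu)\le4K/a^2$.*

*(iii) $D_a$ is 1-Lipschitz in each of $x$ and $\boldsymbol\mu$ for the maximum norm. Hence $f_a^{-1/2}$ is also 1-Lipschitz.*

The proof is in Appendix A.1. By (i), $A_g$ and $B_g$ are nondecreasing in both arguments. They are concave and positively homogeneous in $r$, and therefore superadditive in $r$. For fixed $u$, a lower bound on either function can be written as linear constraints with one auxiliary variable per node. Thus (P1) is a linear program once $u$ is fixed.

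## 5 Hull-based Estimation Algorithm

Let $\mathcal U=\{0,h,2h,\dots,1\}$, where $1/h$ is an integer. We replace the single placement $u_g$ by a distribution $\pi_g$ on $\mathcal U$:
$$\begin{aligned}\text{(P2)}\qquad\min\ |r|\quad\text{s.t.}\quad&r\ge\sum_{u\in\mathcal U}r^{g,u},\qquad\sum_{u\in\mathcal U}\pi_{g,u}=1&&\forall g,\\&A_g(r^{g,u},u)\ge\pi_{g,u},\qquad B_g(r^{g,u},1-u)\ge\pi_{g,u}&&\forall g,u.\end{aligned}$$
The variables $r,r^{g,u}\in\mathbb R^K$ and $\pi_{g,u}$ are nonnegative. This is a linear program of size polynomial in $s$ and $1/h$. Put
$$\rho_0:=1+(4^{1/3}-1)^3=1.2026\ldots$$

**Lemma 4 (Rounding).** *Let $r$ be feasible for (P2). For each $g$ there is $v\in[0,1]$ with $A_g(r,v)\ge1/\rho$ and $B_g(r,1-v)\ge1/\rho$. Here $\rho=2$ for any target, and $\rho=\rho_0$ for a best mean.*

*Proof for $\rho=2$.* Let $v$ be a median of $\pi_g$. Superadditivity and monotonicity give
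$$A_g(r,v)\ge\sum_{u\le v}A_g(r^{g,u},u)\ge\tfrac12,\qquad B_g(r,1-v)\ge\sum_{u\ge v}B_g(r^{g,u},1-u)\ge\tfrac12.\qquad\square$$

The sharper bound for best means is proved in Appendix A.5.

Algorithm 1 follows the two-phase design of [15]. It chooses an allocation once and relies only on continuity of the optimal value. Its parameters are a rational $\eta\in(0,1/10]$ and
$$h=\frac1{\lceil\sqrt{8K}/\eta\rceil},\qquad n_0=\Big\lceil\frac{8R^2}{h^2}\log(4KL)\Big\rceil,\qquad\beta=R^2\big(\sqrt K+\sqrt{2L+2}\big)^2.$$

**Algorithm 1: HullEst.** Every empirical mean is rounded to a multiple of $h/2$, with error at most $h/2$.

1. Pull each arm $n_0$ times, obtaining means $\hat{\boldsymbol\mu}$.
2. Solve (P2) at $\hat{\boldsymbol\mu}$ and set $w=r/|r|$.
3. For each $g$, choose $v_g\in\mathcal U$ to maximize $\min\{A_g(w,v),B_g(w,1-v)\}$ at $\hat{\boldsymbol\mu}$. Set $x_g=F_g(\hat{\boldsymbol\mu})+v_g-\frac12$ and $d=D_1(w,x;\hat{\boldsymbol\mu})$.
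4. Draw $n_0+\lceil w_i\beta/(d-3h)^2\rceil$ fresh samples from each arm $i$, obtaining means $\tilde{\boldsymbol\mu}$.
5. If $\|\tilde{\boldsymbol\mu}-\hat{\boldsymbol\mu}\|_\infty\le2h$, output $x$.
6. Otherwise, draw $\lceil32R^2(L+\log4K)\rceil$ fresh samples from each arm and output the targets evaluated at their means.

Rounding any sample size up by one more does not affect the results, so finite precision suffices. We also use two variants of Steps 2 and 3.

- The *exhaustive variant* solves the linear program (P1) at $\hat{\boldsymbol\mu}$ for every $u\in\mathcal U^m$. It uses the cheapest feasible solution, with $v=u$.
- The *centred variant* minimizes $|r|$ subject to $A_g(r,1)\ge1$ and $B_g(r,1)\ge1$ for all $g$. It sets $w=r/|r|$, $x_g=F_g(\hat{\boldsymbol\mu})$ and $d=D_2(w,x;\hat{\boldsymbol\mu})$.

From now on, $\rho=2$ for HullEst in general, $\rho=\rho_0$ when all targets are best means, and $\rho=1$ for either variant.

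**Lemma 5.** *In every case, $d\ge(\rho f(\hat{\boldsymbol\mu}))^{-1/2}-2h$ and $d-3h\ge(32K)^{-1/2}$.*

The proof is in Appendix A.5.

**Theorem 6 (Correctness).** *HullEst and its exhaustive variant are $(1,\delta)$-correct. The centred variant is $(2,\delta)$-correct.*

*Proof.* Condition on Step 1. Let $N_i$ be the sample sizes in Step 4 and $\bar{\boldsymbol\mu}$ the unrounded means. The variable $\sum_iN_i(\bar\mu_i-\mu_i)^2/R^2$ is chi-squared with $K$ degrees of freedom. By Gaussian concentration, it is below $\beta/R^2$ with probability at least $1-\delta/2$.

On this event, $\|\bar{\boldsymbol\mu}-\boldsymbol\mu\|_w<d-3h$. If Step 5 accepts, then $\|\bar{\boldsymbol\mu}-\hat{\boldsymbol\mu}\|_\infty\le3h$, so $\|\boldsymbol\mu-\hat{\boldsymbol\mu}\|_w<d$. By the definition of the margin, $x$ is then correct for $\boldsymbol\mu$.

In Step 6, all unrounded means have error at most $1/4$ with probability at least $1-\delta/2$. Rounding adds less than $1/4$, and the targets are 1-Lipschitz. $\square$

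## 6 Sample complexity analysis

**Lemma 7 (Sample complexity).** *HullEst and both variants satisfy*
$$\mathbb E[\tau]\le\frac{\rho}{(1-6\eta)^2}\,2R^2f(\boldsymbol\mu)L+O\Big(\frac{(1+R^2)K^2\log(2K)}{\eta^2}\sqrt L\Big),\tag{3}$$
*with an absolute implied constant. HullEst and the centred variant run in expected time polynomial in $s$, $L$ and $1/\eta$. The exhaustive variant takes an additional factor of $(1+1/h)^m$.*

The proof is in Appendix A.6. With $\eta$ of order $L^{-1/5}$, the exhaustive variant matches Lemma 1 asymptotically. So $2R^2f(\boldsymbol\mu)$ is the statistical optimum. For fixed $m$, this variant efficiently attains every ratio above one.

Let $c^\star(a)$ be the infimum of the ratios efficiently attainable at tolerance $a$ when $m$ is unrestricted.

**Theorem 8.** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$. For maximin means, and also for the class of all min–max trees,*
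$$c^\star(a)=\begin{cases}2,&1\le a<2,\\1,&a\ge2.\end{cases}$$
*For best means, $1<c^\star(1)\le\rho_0$. The upper bounds need no complexity assumption.*

*Proof.* Theorem 2, Theorem 6 and Lemma 7 give everything except $c^\star(a)\ge1$ for $a\ge2$. For this, consider a single best mean with $\boldsymbol\mu=(0,-M,\dots,-M)$, which is a maximin mean with one task. Lemma 3(i) gives
$$f(\boldsymbol\mu)\le4+\frac{K-1}{M^2},\qquad f_a(\boldsymbol\mu)\ge\frac{K-1}{(M+a)^2}.$$
By Lemma 1, every attainable ratio is at least $f_a/f$. Let $K\to\infty$ and then $M\to\infty$. $\square$

## 7 Examples and discussion

### 7.1 The cost of centring

The simplest way to make (P1) convex at $a=1$ is to fix $u_g=1/2$. For the best of $K$ tied arms, this costs $4K$. The placement $u=\sqrt K/(\sqrt K+1)$ with $r_i=u^{-2}$ costs only $(\sqrt K+1)^2$. Centring can therefore lose a factor approaching four, whereas the rounding in Lemma 4 loses at most $1.203$.

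For trees, the loss is unbounded. Take $F=\max\{\mu_1,\min_{i\ge2}\mu_i\}$, with $\mu_1=-3/4$ and all other means zero. The allocation $r_1=r_2=64$ certifies the interval $(-7/8,1/8)$, so $f\le128$. The centred interval requires $r_i\ge4$ for every $i\ge2$, at total cost at least $4(K-1)$.

### 7.2 Non-convexity for a single best mean

Lemma 4 also bounds the non-convexity found in [15]. Its proof applies to any finite mixture of placements. Hence every convex combination of feasible allocations for their problem becomes feasible after multiplication by $\rho_0$. In particular, averaging different optimal allocations wastes less than 21%, for every $K$ and $\boldsymbol\mu$.

### 7.3 Scope of the lower bound

The polynomial remainder in (2) is necessary for Theorem 2. Without it, an algorithm could switch to exhaustive search once $L$ is exponential in $s$.

A known bound $S$ on the means, as assumed in [15], does not remove the hardness provided $S\ge\|\boldsymbol\mu\|_\infty+3$. All alternatives used in the proof lie within that bound.

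## 8 Conclusion

Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, the exact asymptotic optimality known for one best mean does not extend efficiently to many. For Gaussian maximin means, the worst-case loss is exactly a factor of two, and it persists until the permitted error is doubled.

For ordinary best means, we have not determined the exact threshold. Our hardness constant $c_0$ is very close to one, and we do not claim that $\rho_0$ is optimal. We have also made no attempt to optimize the remainder in (3).

## References

[1] S. Arora, C. Lund, R. Motwani, M. Sudan, and M. Szegedy. Proof verification and the hardness of approximation problems. *J. ACM*, 45(3), 1998.

[2] E. Balas. Disjunctive programming: Properties of the convex hull of feasible points. *Discrete Applied Mathematics*, 89, 1998.

[3] V. Boone and O.-A. Maillard. The regret lower bound for communicating Markov decision processes. Preprint, 2025.

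[4] R. Degenne and W. M. Koolen. Pure exploration with multiple correct answers. *NeurIPS*, 2019.

[5] R. Degenne and G. Serré. The optimal rates of sequential testing and bandit identification. arXiv:2612.05673, 2026.

[6] U. Feige. A threshold of ln n for approximating set cover. *J. ACM*, 45(4), 1998.

[7] A. Garivier and E. Kaufmann. Optimal best arm identification with fixed confidence. *COLT*, 2016.

[8] A. Garivier, E. Kaufmann, and W. M. Koolen. Maximin action identification: A new bandit framework for games. *COLT*, 2016.

[9] D. S. Hochbaum. Approximation algorithms for the set covering and vertex cover problems. *SIAM J. Computing*, 11(3), 1982.

[10] E. Kaufmann and W. M. Koolen. Monte-Carlo tree search by best arm identification. *NeurIPS*, 2017.

[11] E. Kaufmann, W. M. Koolen, and A. Garivier. Sequential test for the lowest mean: From Thompson to Murphy sampling. *NeurIPS*, 2018.

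[12] S. Khot and O. Regev. Vertex cover might be hard to approximate to within 2−ε. *J. Computer and System Sciences*, 74(3), 2008.

[13] V. Kosoy and V. Pathak. On the computational tractability of robust bandits. arXiv:2610.08740, 2026.

[14] OpenAI. The factor-two hardness threshold for Vertex Cover. Preprint, github.com/openai/math, 2026.

[15] T. Osogami, J. Honda, and J. Komiyama. Optimal estimation of the best mean in multi-armed bandits. *NeurIPS*, 2025.

[16] R. Poiani, M. Bernasconi, and A. Celli. Pure exploration with infinite answers. *AISTATS*, 2026.

[17] R. Raz. A parallel repetition theorem. *SIAM J. Computing*, 27(3), 1998.

[18] A. Russo and A. Pacchiano. Adaptive exploration for multi-reward multi-policy evaluation. *ICML*, 2025.

[19] T. J. Schaefer. The complexity of satisfiability problems. *STOC*, 1978.

[20] R.-C. Tzeng, P.-A. Wang, A. Proutiere, and C.-J. Lu. Closing the computational-statistical gap in best arm identification for combinatorial semi-bandits. *NeurIPS*, 2023.

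[21] Q. Wang and W. You. Ranking-and-selection with multiple correct answers and non-answerable estimates. arXiv:2606.21889, 2026.

## A Proofs and technical lemmas

### A.1 Analysis of the characterizing optimization

*Proof of Lemma 3.* (i) A max node is at least $y$ exactly when some child is, and a min node exactly when every child is. The children depend on disjoint sets of arms, so their costs add in the second case. At a leaf, the cheapest choice moves the mean to $y$ if it is below $y$ and otherwise leaves it unchanged. Induction proves the claim for $A_g$, and the argument for $B_g$ is symmetric.

(ii) The margin is zero unless $x_g=F_g(\boldsymbol\mu)+u_g-a/2$ for some $u\in[0,a]^m$. For such $x$,
$$D_a(w,x;\boldsymbol\mu)^2=\min_g\min\{A_g(w,u_g),B_g(w,a-u_g)\}.\tag{4}$$
By (i), this is continuous on the compact set of pairs $(w,u)$. By homogeneity, its maximum is $1/f_a$.

Shifting all means equally shows that $D_a\le\min\{u_g,a-u_g\}\le a/2$. For uniform $w$ and $u_g=a/2$, every alternative moves some mean by at least $a/2$, so $D_a\ge a/(2\sqrt K)$.

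(iii) The claim for $\boldsymbol\mu$ follows from the triangle inequality and $\|\cdot\|_w\le\|\cdot\|_\infty$. Suppose $\|x-x'\|_\infty\le t$ and $|F_g(\boldsymbol\lambda)-x_g|\ge a/2$. Then one of $\boldsymbol\lambda\pm t\mathbf 1$ satisfies the same inequality for $x'$, and $\|t\mathbf 1\|_w=t$. $\square$

### A.2 Analysis of the lower bound

*Proof of Lemma 1.* Fix $\boldsymbol\lambda$, let $N_i(t)$ count the pulls of arm $i$, and put
$$I_t(\boldsymbol\lambda)=\sum_iN_i(t)\frac{(\mu_i-\lambda_i)^2}{2R^2}.$$
The log-likelihood ratio of $\boldsymbol\mu$ against $\boldsymbol\lambda$ is $I_t+Z_t$, where $\exp(\theta Z_t-\theta^2I_t)$ is a martingale under $\boldsymbol\mu$ for every $\theta$. Ville's inequality with $\theta=\eta/4$ gives
$$\Pr_{\boldsymbol\mu}(I_\tau\le L,\ Z_\tau>\eta L/2)\le e^{-\eta^2L/16}.$$
By a change of measure, the probability under $\boldsymbol\mu$ that $x$ is wrong for $\boldsymbol\lambda$ and $I_\tau+Z_\tau\le(1-\eta/2)L$ is at most $e^{(1-\eta/2)L}\delta=e^{-\eta L/2}$. Therefore
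$$\Pr_{\boldsymbol\mu}\big(x\text{ is wrong for }\boldsymbol\lambda,\ I_\tau(\boldsymbol\lambda)\le(1-\eta)L\big)\le2e^{-\eta^2L/16}.\tag{5}$$

Put $b=\eta/(2\sqrt K)$, so that $b\le\eta f_a^{-1/2}$ by Lemma 3(ii). Let $\Lambda$ contain every vector obtained from $\boldsymbol\mu$ by moving a subset of the means to a common level $F_g(\boldsymbol\mu)\pm jb$, where $g\in[m]$ and $1\le j\le\lfloor a/b\rfloor+1$. Then $|\Lambda|\le2m2^K(a/b+1)$.

By (5) and a union bound, two things hold outside an event whose probability is at most the right-hand side of (1):

- $x$ is correct for $\boldsymbol\mu$;
- $I_\tau(\boldsymbol\lambda)>(1-\eta)L$ for every $\boldsymbol\lambda\in\Lambda$ for which $x$ is wrong.

Assume both. Some member of $\Lambda$ makes $x$ wrong, so $\tau>0$. Set $w=N(\tau)/\tau$ and $u_g=x_g+a/2-F_g(\boldsymbol\mu)\in[0,a]$.

Choose $j$ with $u_g<jb\le u_g+b$. By Lemma 3(i), $A_g(w,jb)$ is attained in $\Lambda$, at a point for which $x$ is wrong. Hence $\tau A_g(w,jb)>2R^2(1-\eta)L$. Translation by $b\mathbf 1$ gives $\sqrt{A_g(w,u_g)}\ge\sqrt{A_g(w,jb)}-b$. The same reasoning applies to $B_g(w,a-u_g)$. By (4),
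$$f_a^{-1/2}\ge D_a(w,x;\boldsymbol\mu)>\sqrt{2R^2(1-\eta)L/\tau}-\eta f_a^{-1/2}.$$
Thus $\tau>2R^2f_aL(1-\eta)/(1+\eta)^2\ge(1-\eta)^3\,2R^2f_aL$. $\square$

**Lemma 9 (Simulation).** *Suppose an algorithm efficiently attains ratio $c$ at tolerance $a$ on a class of targets, and let $c'>c$ be rational. Given targets in the class, a rational $\boldsymbol\mu$ with entries bounded by a constant, and a rational $T$, one can distinguish $f(\boldsymbol\mu)\le T$ from $f_a(\boldsymbol\mu)\ge c'T$ in randomized polynomial time with bounded error.*

*Proof.* Take $R=1$, and fix a rational $\eta>0$ with
$$\frac{c+\eta}{(1-\eta)^3c'}\le1-4\eta.$$
Choose $L$, polynomial in $s$, so that $p(s)L^\alpha\le\eta L$ and the right-hand side of (1) is at most $\eta$. Run the algorithm on $\boldsymbol\mu$ for at most $p(s+L)/\eta$ steps. Accept if it halts with $\tau\le2(1-\eta)^3c'TL$.

If $f\le T$, then $T\ge4$, and (2) gives $\mathbb E[\tau]\le2(c+\eta)TL$. Markov's inequality, applied to $\tau$ and to the running time, shows that we accept with probability at least $3\eta$. If $f_a\ge c'T$, then Lemma 1 shows that we accept with probability at most $\eta$.

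The run reads polynomially many digits of Gaussian variables. These can be simulated in polynomial time within total variation distance $\eta/2$. A constant number of repetitions separates the two cases. $\square$

### A.3 Hardness for maximin means

A *Label Cover* instance consists of a biregular bipartite graph $(V,V',E)$, alphabets $\Sigma$ and $\Sigma'$, and a map $\phi_e:\Sigma\to\Sigma'$ for each edge. A labelling satisfies $e=(v,v')$ if $\phi_e(\ell_v)=\ell_{v'}$. The *value* is the largest fraction of edges that a labelling satisfies.

We use the following theorem [1, 6, 17]: *for every $\zeta>0$, there are alphabets of constant size for which distinguishing value $1$ from value at most $\zeta$ is NP-hard.*

We may assume that $|V|=|V'|=n$, with $n$ larger than any given constant. To arrange this, replicate the vertices of each side uniformly, and join two copies whenever their originals are adjacent. The value is unchanged, since a labelling of the copies induces a random labelling of the originals with the same expected value. We may also enlarge $\Sigma$ by duplicating a label, and $\Sigma'$ by adding unused labels.

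A *clause* is a triple $(e,P,P')$ with $e=(v,v')\in E$ and nonempty sets $P\subseteq\Sigma$ and $P'\subseteq\Sigma'$, such that
$$\ell\in P\quad\text{or}\quad\phi_e(\ell)\in P'\qquad\text{for every }\ell\in\Sigma.\tag{6}$$
Nonnegative weights $X$ on $V\times\Sigma$ and $Y$ on $V'\times\Sigma'$ *satisfy* the clause if
$$\sum_{\ell\in P}X(v,\ell)\ge1\qquad\text{or}\qquad\sum_{j\in P'}Y(v',j)\ge1.$$
The indicator of a labelling that satisfies every edge satisfies all clauses and has total weight $2n$. The next lemma shows that instances of small value need almost $4n$.

**Lemma 10.** *Let $\sigma\in(0,1/3)$ and $|\Sigma|,|\Sigma'|>4/\sigma$. If weights of total at most $4(1-3\sigma)n$ satisfy all clauses, then the value is at least $\sigma^3/4$.*

*Proof.* Write $X_v$ and $Y_{v'}$ for the total weights at the vertices. Call an edge $(v,v')$ *cheap* if $X_v+Y_{v'}\le4(1-2\sigma)$. By biregularity and Markov's inequality, the fraction of cheap edges is at least $1-\frac{1-3\sigma}{1-2\sigma}\ge\sigma$.

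Fix a cheap edge $e=(v,v')$, and for $j\in\Sigma'$ put
$$p_j=\sum_{\ell:\,\phi_e(\ell)=j}X(v,\ell),\qquad q_j=Y(v',j).$$
We claim that $\min\{p_j,q_j\}>\sigma$ for some $j$.

Minimize $\sum_jq_j(1-z_j)$ over $z\in[0,1]^{\Sigma'}$, subject to $\sum_jp_jz_j\le1-2\sigma$. The clause $(e,\Sigma,\Sigma')$ shows that $X_v+Y_{v'}>0$. For the constant vector $z_j=Y_{v'}/(X_v+Y_{v'})$, both sums equal
$$\frac{X_vY_{v'}}{X_v+Y_{v'}}\le\frac{X_v+Y_{v'}}4\le1-2\sigma.$$
So an optimal vertex of the polytope has objective at most $1-2\sigma$. Such a vertex has at most one fractional coordinate $j$.

Suppose the claim fails. Round that coordinate, if it exists, up when $p_j\le\sigma$ and down otherwise. This gives a set $Q\subseteq\Sigma'$ with
$$\sum_{j\in Q}p_j\le1-\sigma,\qquad\sum_{j\notin Q}q_j\le1-\sigma.$$
Let $P$ be $\phi_e^{-1}(Q)$ together with a lightest label at $v$. Let $P'$ be $\Sigma'\setminus Q$ together with a lightest label at $v'$. Each added label weighs less than $\sigma$, because both alphabets have more than $4/\sigma$ labels. Then $(e,P,P')$ is an unsatisfied clause. This contradiction proves the claim.

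Now label the vertices independently, with probabilities proportional to their weights, and arbitrarily where the total is zero. Each cheap edge is satisfied with probability at least $\sigma^2/(X_vY_{v'})\ge\sigma^2/4$. The expected fraction of satisfied edges is therefore at least $\sigma^3/4$. $\square$

*Proof of Theorem 2(i).* Fix a rational $\kappa\in(a/2,1)$ and put $t=(1-\kappa)/2$. Choose a small rational $\sigma>0$ and a large integer $M$ such that
$$c':=\frac{4(1-3\sigma)}{2+\sigma}\cdot\frac{M^2}{(M+1)^2}>c.$$
Take a Label Cover instance with $\zeta<\sigma^3/4$ and alphabets as in Lemma 10. For an integer $M'>M$ chosen below, define the following table of means.

| | task $0$ | task $(v,\ell)\in V\times\Sigma$ | task $v'\in V'$ |
|---|---|---|---|
| agent $+$ | $\kappa$ | $-M$ | $M'$ |
| agent $-$ | $-\kappa$ | $M'$ | $M'$ |
| agent $j\in\Sigma'$ | $0$ | $M'$ | $M$ |

For each clause $((v,v'),P,P')$, create the maximin target with agents $\{+,-\}\cup P'$ and tasks $\{0,v'\}\cup(\{v\}\times P)$. There are $k=|\Sigma'|+2$ agents and $O(|E|)$ targets, each of bounded size.

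*Value one.* Take a labelling that satisfies every edge, and define $r$ as follows:

- $r=t^{-2}$ on the cells of task $0$;
- $r=(M')^{-2}$ on the cells of mean $M'$;
- $r=M^{-2}$ on the *selected* cells $(+,(v,\ell_v))$ and $(\ell_{v'},v')$;
- $r=0$ elsewhere.

Throughout the ellipsoid $\|\boldsymbol\lambda-\boldsymbol\mu\|_r<1$, the cells of task $0$ move by less than $t$. The selected cells and the cells of mean $M'$ keep their signs.

Consider one target $F$ on this ellipsoid. Task $0$ gives $F<\kappa+t$, and agent $-$ gives $F>-\kappa-t$. By (6), at least one of two cases holds.

- If $\ell_v\in P$, then agent $+$ has a negative cell, and every other agent is below $t$ on task $0$. So $F\in(-\kappa-t,\,t)$.
- If $\ell_{v'}\in P'$, then all cells of agent $\ell_{v'}$ in the target exceed $-t$. So $F\in(-t,\,\kappa+t)$.

Both intervals have length $\kappa+2t=1$, so $r$ is feasible. Hence
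$$f(\boldsymbol\mu)\le\frac{2n}{M^2}+\frac k{t^2}+\frac{k(|\Sigma|+1)n}{(M')^2}\le T:=\frac{(2+\sigma)n}{M^2},$$
provided that $M'$ and $n$ exceed suitable constants.

*Value at most $\zeta$.* Let $r$ be feasible for (P1) at tolerance $a$, and put
$$X(v,\ell)=(M+1)^2\,r_{+,(v,\ell)},\qquad Y(v',j)=(M+1)^2\,r_{j,v'}.$$
Suppose these weights fail to satisfy some clause, and let $F$ be its target.

Raising the cells $(+,(v,\ell))$ with $\ell\in P$ to $\kappa$ stays inside the ellipsoid, since $M+\kappa\le M+1$. It gives $F\ge\kappa$. Alternatively, lowering the cells $(j,v')$ with $j\in P'$ to $-\kappa$ also stays inside the ellipsoid. It gives $F\le-\kappa$, because $P$ is nonempty and so agent $+$ still has a cell at $-M$. Since $2\kappa>a$, this contradicts feasibility.

All clauses are therefore satisfied, and Lemma 10 yields
$$f_a(\boldsymbol\mu)\ge\frac{4(1-3\sigma)n}{(M+1)^2}=c'T.$$
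By Lemma 9, an algorithm that efficiently attains ratio $c$ would imply $\mathrm{NP}\subseteq\mathrm{BPP}$. $\square$

### A.4 Hardness for best means

We use the following result [6]: *for some $\zeta_0>0$, it is NP-hard to distinguish satisfiable 3CNF formulas from those in which every assignment violates at least a $\zeta_0$ fraction of the clauses, even when each clause has three distinct variables and each variable occurs in exactly five clauses.*

We apply a standard reduction to exactly-one constraints, a problem going back to [19]. The elements are the literals, together with four new elements per clause. For each variable $z$, create the set $\{z,\neg z\}$. For a clause $b_1\vee b_2\vee b_3$ with new elements $e_1,\dots,e_4$, create
$$\{\neg b_1,e_1,e_2\},\qquad\{b_2,e_2,e_3\},\qquad\{\neg b_3,e_3,e_4\}.$$
The true literals of an assignment can be extended by new elements to meet each of these three sets exactly once if and only if the clause is satisfied.

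Let $n$ be the number of elements, which is $26/5$ times the number of clauses. Each set has at most three elements, and each element lies in at most six sets. A set that is not met exactly once accounts for at most five violated clauses. With $\zeta=\zeta_0/26$, it is therefore NP-hard to distinguish the following cases:

- **Yes:** some subset $H$ meets every set exactly once.
- **No:** every subset fails to do so on at least $\zeta n$ sets.

Taking disjoint copies makes $n$ as large as needed.

*Proof of Theorem 2(ii).* Fix $\Delta\le\zeta/151200$ such that $1/\Delta$ is an integer multiple of seven, and assume $n\ge\Delta^{-3}$. Create one arm of mean $0$ for each element, and one shared arm $o$ of mean $-\Delta$. There are two kinds of groups.

- Each set $C$ gives a group containing its elements, with weight $\omega_C=1/7$.
- Each element $i$ gives a group containing $i$ and $o$, with weight $\omega_i=1-\deg(i)/7\ge1/7$.

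Each group $g$ also receives $N_g=27\omega_g/\Delta^3$ private arms of mean $-1$. The weights of the groups containing any given element sum to one, so $W:=\sum_g\omega_g\le n$. Put $N=\sum_gN_g$ and
$$T_0=\frac N4+\frac{27W}{4\Delta^2}\le\frac{8n}{\Delta^3}.$$

Every group has best mean zero. Write $l_g=1-u_g\in[0,1]$. By Lemma 3(i), the constraints of (P1) are $r_k(1-l_g-\mu_k)^2\ge1$ for each arm $k$ of group $g$, together with
$$l_C^2\sum_{i\in C}r_i\ge1,\qquad r_il_i^2+r_o(l_i-\Delta)_+^2\ge1.\tag{7}$$

*No case.* Put $y_i=\Delta^2r_i$ and $y_C=\sum_{i\in C}y_i$. By (7),
$$l_C/\Delta\ge y_C^{-1/2},\qquad l_i/\Delta\ge\min\{1,y_i^{-1/2}\}.$$
Each private arm costs at least $(2-l_g)^{-2}\ge\frac14+\frac{l_g}4$. Also, $\sum_iy_i=\sum_C\omega_Cy_C+\sum_i\omega_iy_i$. Consequently,
$$|r|\ge\frac N4+\frac1{\Delta^2}\Big(\sum_C\omega_C\psi(y_C)+\sum_i\omega_i\varphi(y_i)\Big),\tag{8}$$
where
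$$\psi(y)=y+\tfrac{27}4y^{-1/2},\qquad\varphi(y)=\min\{\psi(y),\ y+\tfrac{27}4\}.$$

The convex function $\psi$ has minimum $27/4$ at $y=9/4$. The function $\varphi$ has the same minimum, attained at both $0$ and $9/4$. Evaluating $\psi$ at $7/4$ and $11/4$ shows that $\psi\ge\frac{27}4+\frac1{15}$ outside $[\frac74,\frac{11}4]$. The same bound holds for $\varphi$ outside $[0,\frac12]\cup[\frac74,\frac{11}4]$. Call a group *bad* if its argument in (8) lies outside the corresponding range.

Let $H=\{i:y_i\in[\frac74,\frac{11}4]\}$. Suppose that neither the group of $C$ nor the group of any of its elements is bad. Then
$$\Big|\tfrac94|H\cap C|-\tfrac94\Big|\le\tfrac32+\tfrac12<\tfrac94,$$
so $|H\cap C|=1$. Since $H$ fails on at least $\zeta n$ sets, at least $\zeta n/6$ groups are bad. Each has weight at least $1/7$, so (8) gives
$$f(\boldsymbol\mu)\ge T_0+\frac{\zeta n}{630\Delta^2}.\tag{9}$$

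*Yes case.* Set $r_i=9/(4\Delta^2)$ for $i\in H$, set $r_i=4$ for the other elements, and set $r_o=\Delta^{-4}$. Take $l_i=\Delta+\Delta^2$ for $i\notin H$, and $l_g=2\Delta/3$ for all other groups. Then (7) holds.

Since $l_g\le2\Delta\le1/2$, the remaining constraints hold for the element arms and for $o$. Give each private arm the allocation $(2-l_g)^{-2}$, which is at most $\frac14+\frac{l_g}4+l_g^2$. For $y=\frac94\mathbf 1_H$, every value of $\psi$ and $\varphi$ in (8) equals $27/4$. Collecting the additional costs gives
$$f(\boldsymbol\mu)\le T_0+4n+\Delta^{-4}+N\big(\tfrac14\Delta^2+4\Delta^2\big)\le T:=T_0+\frac{120n}\Delta.$$

By the choice of $\Delta$, the right-hand side of (9) exceeds $T$ by at least $\zeta n/(1260\Delta^2)$, and $T\le9n/\Delta^3$. The two cases thus differ by a factor of at least $1+\zeta\Delta/11340$. Lemma 9 proves the claim for any smaller $c_0>1$. $\square$

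### A.5 Analysis of the relaxation

*Proof of Lemma 4 for best means.* Drop the index $g$, and let $\Delta_i\ge0$ be the gaps within the group. Lemma 3(i) gives
$$A(r,u)=\min_ir_i(u+\Delta_i)^2,\qquad B(r,l)=\sum_ir_i(l-\Delta_i)_+^2.$$
For $0<v\le u<1$, these formulas imply
$$A(r,v)\ge\frac{v^2}{u^2}A(r,u),\qquad B(r,1-v)\ge\frac{(1-v)^2}{(1-u)^2}B(r,1-u).\tag{10}$$

Looking at a best arm shows that $B(r,\frac12)\ge A(r,\frac12)$. So a component of (P2) with $u<\frac12$ still satisfies its constraints when relabelled as $u=\frac12$. A component with $\pi_u>0$ has $u<1$, because $B(\cdot,0)=0$. We may therefore assume that $\pi$ is supported on $[\frac12,1)$.

Put $\gamma=\rho_0-1$. For $v\in[\frac12,1]$ and $u\in(0,1)$, Hölder's inequality gives
$$\frac{v^2}{u^2}+\gamma\frac{(1-v)^2}{(1-u)^2}\ge\big(v^{2/3}+\gamma^{1/3}(1-v)^{2/3}\big)^3\ge1.\tag{11}$$
The last step holds because the expression in parentheses is concave in $v$ and equals one at both $v=\frac12$ and $v=1$.

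Define the continuous function
$$e(v)=\sum_{u>v}\pi_u\Big(1-\frac{v^2}{u^2}\Big),$$
which vanishes at $v=1$. Superadditivity, (10) and (11) yield
$$A(r,v)\ge1-e(v),\qquad B(r,1-v)\ge\sum_{u\ge v}\pi_u\frac{(1-v)^2}{(1-u)^2}\ge\frac{e(v)}\gamma.$$
If $e(\frac12)\le\gamma/\rho_0$, take $v=\frac12$. Then $A\ge1/\rho_0$, and the middle sum gives $B\ge1$. Otherwise, choose $v$ with $e(v)=\gamma/\rho_0$. Both quantities are then at least $1/\rho_0$. $\square$

*Proof of Lemma 5.* All quantities are evaluated at $\hat{\boldsymbol\mu}$. Round an optimal $u$ in (P1) to $\mathcal U^m$. By Lemma 3, the resulting margin is at least $f^{-1/2}-h>0$. Hence some solution of (P1) with $u\in\mathcal U^m$ costs at most $(f^{-1/2}-h)^{-2}$. This proves the first inequality for the exhaustive variant.

The same solution is feasible for (P2), with each $\pi_g$ a point mass. By Lemma 4, the normalized optimum of (P2) has margin at least $\rho^{-1/2}(f^{-1/2}-h)$ for some answer. Restricting that answer to the grid loses at most $h$. This proves the first inequality for HullEst.

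By monotonicity in $u$, every allocation feasible for (P1) at $a=1$ is feasible for the centred variant. That variant therefore has $d\ge f^{-1/2}$.

Finally, $\rho f\le8K$ and $h\le\eta/\sqrt{8K}$, so
$$d-3h\ge\frac{1-5\eta}{\sqrt{8K}}\ge\frac1{\sqrt{32K}}.\qquad\square$$

### A.6 Analysis of the sample complexity of Algorithm 1

*Proof of Lemma 7.* Let $\mathcal E$ be the event that all unrounded means in Steps 1 and 4 have error at most $h/2$. Each is based on at least $n_0$ samples, so Gaussian tail bounds give $\Pr(\mathcal E^c)\le1/L$.

On $\mathcal E$, both $\hat{\boldsymbol\mu}$ and $\tilde{\boldsymbol\mu}$ lie within $h$ of $\boldsymbol\mu$, so Step 5 accepts. Lemmas 3(iii) and 5 also give
$$d-3h\ge(\rho f(\boldsymbol\mu))^{-1/2}-6h\ge(1-6\eta)(\rho f(\boldsymbol\mu))^{-1/2}.$$
Outside $\mathcal E$, we use the bound $(d-3h)^{-2}\le32K$ from Lemma 5. Therefore
$$\mathbb E[\tau]\le2Kn_0+K+\frac{\rho f(\boldsymbol\mu)\beta}{(1-6\eta)^2}+\frac{32K\beta+K\lceil32R^2(L+\log4K)\rceil}L.$$
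Substituting $\beta=2R^2L+O(R^2K\sqrt L)$, $f\le4K$ and $n_0=O(1+R^2K\eta^{-2}\log(4KL))$ proves (3).

The number of samples is always polynomial in $s$, $L$ and $1/\eta$. Apart from sampling, HullEst and the centred variant solve one rational linear program of polynomial size and evaluate polynomially many tree recursions. The exhaustive variant solves $(1+1/h)^m$ such programs. $\square$
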